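# A Short Proof of the Average Cost Estimate for Local Search on Unimodal Different-Valued Pseudoboolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antamoshkin and Semenkin estimated the mean number of distinct points at which steepest descent, started at a uniformly random point, evaluates a unimodal different-valued function of $n\geqslant 5$ binary variables. We prove their estimate with one chain of three inequalities and a double count. The argument gives the bound $2^{n-1}+n$, which is smaller than theirs for every $n\geqslant 5$ and asymptotically half as large. Their polynomial estimates for weakly nonmonotone functions are also derived.

**Key words:** pseudoboolean optimization, steepest descent, average cost, double counting.

## 1. Introduction

Antamoshkin and Semenkin (1998), continuing the study of monotone functions by Antamoshkin, Saraev and Semenkin (1990), analysed steepest descent for the problem

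$$f(X)\longrightarrow\min,\qquad f:B_2^n\longrightarrow R^1,\qquad B_2^n=\{0,1\}^n,$$

where $f$ is accessible only through its values. Their main estimate (Theorem 3 of that paper) covers all unimodal different-valued functions. It says that for $n\geqslant5$ and a uniformly random initial point, the mean number of distinct points at which $f$ is computed is less than

$$T_3=2^n-\frac{n^2+3n-2}{2}+\frac{2n^3+n^2-4n+3}{2^n}. \tag{1}$$

The original proof divides the cube into levels around the minimum point. It counts intersections of levels, shows that the least value on a level increases with the level, and deduces that descents starting near the level minima are confined to lower levels. It then estimates several types of initial points, discusses their overlaps, and evaluates a double binomial sum. We know of no other proof in the literature.

The aim of this note is to replace all these steps by one observation: two runs can examine each other's initial points only if they do so at the very beginning. Apart from a few exceptions, therefore, each pair of points contributes at most one computation to the total cost of all runs. So the average run examines at most about half of the cube.

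The closest earlier idea known to us is the rank argument behind the algorithm of Aldous (1983); see also Aaronson (2006, Section 3). It bounds the number of moves of a descent by the number of points better than the initial one. For one random initial point this gives fewer than $2^{n-1}$ moves on average. A move may cost about $n$ computations, however, so (1) does not follow. Lemma 1 below extends the idea from the visited points to all examined points. Aldous (1983) and Llewellyn, Tovey and Trick (1989) also estimate the cost of the best randomized and deterministic algorithms, respectively, which is a different question from the cost of this particular algorithm.

Section 2 contains the definitions and the only lemma. Section 3 describes the algorithm and proves the estimates. The whole proof of (1) consists of Lemma 1, Theorem 2 and Corollary 1, and uses no outside result. Section 4 comments on the scope of the argument.

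## 2. Notions and an Auxiliary Result

Throughout, $n\geqslant1$. Definitions 1–3 restate notions of Antamoshkin and Semenkin (1998).

DEFINITION 1. The distance between two points of $B_2^n$ is the number of coordinates in which they differ. Points at distance 1 are neighbours, and $O_1(X)$ is the set of the $n$ neighbours of $X$.

DEFINITION 2. A point $X$ is a local minimum of $f$ if $f(X)<f(Y)$ for all $Y\in O_1(X)$. The function is unimodal if it has exactly one local minimum, which is then denoted by $X^*$.

DEFINITION 3. A unimodal function is different-valued if its values are pairwise distinct along every shortest path ending at $X^*$.

Such a function need not be injective, so the search may meet ties.

DEFINITION 4. A best neighbour of $X$ is any point minimizing $f$ on $O_1(X)$. A descent from $X$ is a sequence $X=X^0,X^1,\dots,X^l$, $l\geqslant0$, in which each point after the first is a best neighbour of its predecessor and $f(X^0)>f(X^1)>\dots>f(X^l)$. The set examined by this descent is

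$$E(X)=\{X\}\cup O_1(X^0)\cup\dots\cup O_1(X^l).$$

**Lemma 1.** *Let $f$ be any function on $B_2^n$, and fix one descent from each point. Then for every $X$ there are at most $2n$ points $Y$ such that both $Y\in E(X)$ and $X\in E(Y)$.*

*Proof.* If the descent from $X$ makes no move, then $\operatorname{card}E(X)=n+1\leqslant2n$. Otherwise we show that every such $Y$ lies in $O_1(X)\cup O_1(X^1)$.

This is clear if $Y$ is $X$ or a neighbour of $X$. For any other such $Y$, with descent $Y^0,Y^1,\dots$, we have $Y\in O_1(X^r)$ and $X\in O_1(Y^s)$ for some $r,s\geqslant1$. Hence

$$f(X^1)\leqslant f(Y^s)\leqslant f(Y^1)\leqslant f(X^r). \tag{2}$$

The first inequality holds because $Y^s$ is a neighbour of $X$ and $X^1$ is a best one. The second holds because values decrease along a descent. The third holds because $X^r$ is a neighbour of $Y$ and $Y^1$ is a best one. Since the descent from $X$ is strictly decreasing, (2) forces $r=1$. ∎

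## 3. The Algorithm and Its Efficiency

**Algorithm 1** (Antamoshkin and Semenkin, 1998).

1. Choose $X^0\in B_2^n$, compute $f(X^0)$ and put $r=0$.
2. Compute the values of $f$ on $O_1(X^r)$ that are not yet known.
3. If $X^r$ is a local minimum, output it and stop.
4. Take any best neighbour of $X^r$ as $X^{r+1}$, increase $r$ by one and go to 2.

The cost of a run is the number of distinct points at which $f$ is computed. The mean cost refers to a uniformly distributed $X^0$. Both conventions are those of the original proof of (1), and Remarks 1 and 2 show that (1) needs them. Ties in step 4 may be broken by any rule, deterministic or random.

For completeness we begin with the polynomial estimates (Theorems 1 and 2 of the 1998 paper). The hypothesis below holds for weakly nonmonotone functions by their definition. The proof is essentially the original count in condensed form, and it is not needed for (1).

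**Theorem 1.** *Let $f$ be unimodal, and let every best neighbour of every $X\neq X^*$ be closer to $X^*$ than $X$ is. From a point at distance $k$ from $X^*$, Algorithm 1 locates $X^*$ at cost $n+1$ if $k=0$ and $2n+(k-1)(n-2)$ if $k\geqslant1$. Its mean cost is $(n^2+4)/2-2^{-n}$.*

*Proof.* The case $k=0$ is clear. For $k\geqslant1$ the run is a shortest path $X^0,\dots,X^k=X^*$, and $f$ is computed on the union of the $k+1$ sets $O_1(X^r)$. Two of these sets meet only when their indices differ by 2, and then in exactly two points. In particular, no three meet. The cost is therefore

$$(k+1)n-2(k-1)=2n+(k-1)(n-2).$$

This expression is linear in $k$, and $k$ has mean $n/2$, so the expression has mean $(n^2+4)/2$. It differs from the cost only when $k=0$, which has probability $2^{-n}$, and there it is too large by one. ∎

We now turn to the general estimate.

**Theorem 2.** *Let $f$ be unimodal and different-valued. Then Algorithm 1 locates $X^*$ from every initial point, and its mean cost is at most $2^{n-1}+n$.*

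*Proof.* The distances of two neighbours from $X^*$ differ by one. So both lie on a shortest path ending at $X^*$, and their values differ. Every move of the algorithm thus strictly decreases $f$. Hence every run is a descent and stops at the only local minimum, $X^*$.

For each $X$ fix a run from $X$ of greatest cost, so that every run from $X$ costs at most $\operatorname{card}E(X)$. Put $E'(X)=\{Y: X\in E(Y)\}$. The union of $E(X)$ and $E'(X)$ has at most $2^n$ points, and by Lemma 1 their intersection has at most $2n$. Therefore

$$\operatorname{card}E(X)+\operatorname{card}E'(X)\leqslant2^n+2n. \tag{3}$$

The two terms on the left have the same sum over $X$, since each sum counts the ordered pairs $(U,V)$ with $V\in E(U)$. Averaging (3) over $X$ gives

$$\frac1{2^n}\sum_{X\in B_2^n}\operatorname{card}E(X)\leqslant2^{n-1}+n. \qquad ∎$$

COROLLARY 1 (Theorem 3 of Antamoshkin and Semenkin, 1998). *If $f$ is unimodal and different-valued and $n\geqslant5$, then Algorithm 1 locates $X^*$ at mean cost less than $T_3$.*

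*Proof.* By (1),

$$T_3-(2^{n-1}+n)=\frac{2^n-(n^2+5n-2)}{2}+\frac{2n^3+n^2-4n+3}{2^n}.$$

For $n=5$ this equals $-8+258/32=1/16>0$. For $n\geqslant6$ the second fraction is positive. The first is nonnegative, because its numerator vanishes at $n=6$ and increases by $2^n-2n-6>0$ from $n$ to $n+1$. ∎

REMARK 1. The printed statement of the original Theorem 3 does not mention the average, although the sentence introducing it and its proof do. The average cannot be dropped. For $n=5$ and $f(X)=x_1+\dots+x_5$, the run from $(1,1,1,1,1)$ costs 22 by Theorem 1, while $T_3=21\frac1{16}$.

REMARK 2. The original proof counts each point once, as its bound $2^n$ on the cost of an arbitrary run shows. The printed algorithm, read literally, skips only the points of $O_1(X^{r-2})$ when it examines $O_1(X^r)$. The following example shows that (1) would be false if the resulting repeated computations were charged. It also shows that the order $2^n$ in Theorem 2 cannot be improved. Building a function along a long path is a standard device; compare Horn, Goldberg and Deb (1994) and Aaronson (2006).

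There is an absolute constant $c>0$ such that $B_2^n$ contains a path $P_0,\dots,P_{L-1}$ of $L\geqslant c\,2^n$ distinct points in which only consecutive points are neighbours (Evdokimov, 1969; see also Wojciechowski, 1989). Put $f(P_i)=i$. Give the other points the values $L,L+1,\dots$ in order of nondecreasing distance from the path. Then $f$ is injective and every point except $P_0$ has a neighbour of smaller value, so $f$ is unimodal and different-valued.

The run from $P_i$ visits $P_i,P_{i-1},\dots,P_0$. The mean number of visited points, and hence the mean cost, is thus at least

$$2^{-n}L(L+1)/2\geqslant c^2\,2^{n-1}.$$

Two distinct points have at most two common neighbours. If repetitions were charged, each visit would therefore cost at least $n-2$ computations. The mean would then be at least $(n-2)c^2\,2^{n-1}$, which exceeds $T_3$ for large $n$.

## 4. Concluding Remarks

The proof of Theorem 2 uses the hypotheses on $f$ only to ensure that neighbours have different values and that the final point is $X^*$. The count uses only that the neighbour relation is symmetric and that each point has at most $n$ neighbours. The same argument therefore applies to any graph with $N$ vertices and maximum degree $d\geqslant1$, and to any function with different values at adjacent vertices. In that setting, steepest descent from a uniformly random vertex reaches a local minimum after examining at most $N/2+d$ vertices on average. In particular, the bound $2^{n-1}+n$ holds for finding a local minimum of a pseudoboolean function with several local minima, provided that neighbours have different values.

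Antamoshkin and Semenkin also study a second algorithm, designed for functions that take equal values at neighbouring points. Their separate estimates for that algorithm are not considered here. We also do not claim that the coefficient $1/2$ of $2^n$ in Theorem 2 is the best possible.
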